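# The Least Fisher Information of a Battery: Sharp Laws for Horizon, Load Range, and Rate Limits

Claude

*Autonomous unpublished manuscript*

***Abstract*—A battery of capacity $c$ is used to mask a household load over $T$ time steps, and the leakage is measured by the trace of the Fisher information matrix. The greedy policy, previously stated to be optimal, is shown to be suboptimal for every $T\ge2$. For load-independent policies, the optimum lies between $T(\alpha\ln T)^3/c^2$ and $T(\alpha\ln T+9)^3/c^2$ at every horizon, where $\alpha$ is a universal constant with $1/6<\alpha^3<8/\pi^2$. When the policy may read a load confined to an interval of length $D\le c$, the optimum is $T(\alpha\ln L+O(1))^3/c^2$ for an effective horizon $L$. For the worst-case load, $L=\min\{T,N\ln N\}$ with $N=TD/c$. For the average over a smooth product weight, $L=\min\{T,N\ln^2N\}$ with $N=TD^2/c^2$. Both laws hold uniformly for $N\ge3$ and are attained by causal policies. For load-independent policies and a battery that starts half full, a rate limit $r$ adds the term $T\pi^2/r^2$ and shortens the horizon as a load range $2r$ does in the averaged problem.**

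***Index Terms*—Smart Meters; Privacy; Fisher Information; Dirichlet Eigenvalues.**

## I. Introduction

Meter readings reveal what happens inside a home. A battery can hide part of this information without falsifying the readings, but the noise it supplies must have bounded partial sums. Farokhi and Sandberg [1] proposed to design this noise by minimizing the trace of the Fisher information matrix. For load-independent policies, they reduced the problem to a Dirichlet eigenvalue equation [1, Theorem 5] and stated that a greedy product of squared cosines solves it [1, Corollary 1]. They further stated that measuring the load brings no benefit [1, Section IV], and they left rate limits to numerical computation.

The eigenvalue equation is correct, but the greedy density does not satisfy it when $T\ge2$. In this paper, the optimal value is determined in four settings. In each, the information per step is $(\alpha\ln L+O(1))^3/c^2$ with one and the same constant $\alpha$, apart from an explicit extra term under rate limits.

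| Setting | Effective horizon $L$ | $N$ |
|---|---|---|
| Load not measured | $T$ | |
| Load measured, worst case | $\min\{T,N\ln N\}$ | $T\min\{1,D/c\}$ |
| Load measured, smooth product weight | $\min\{T,N\ln^2N\}$ | $T\min\{1,D/c\}^2$ |
| Load not measured, rate limit $r$ (extra term $\pi^2/r^2$) | $\min\{T,N\ln^2N\}$ | $T\min\{1,2r/c\}^2$ |

The last three rows require $N\ge3$. The third requires Assumption 2 below, and the fourth requires a battery that starts half full. Because the error is an additive constant inside the cube, even the $\ln\ln N$ terms are determined. The constant $\alpha$ is not obtained in closed form.

The framework of [1] was extended to general queries in [2], and the link between Fisher information and Dirichlet eigenvalues is also used in [3]. For mutual information, battery policies are studied in [4], and block policies in [5]. The order $T\ln^3T$ in the first row should not be regarded as new. It can be deduced from the small ball estimates of Bass [6] and Talagrand [7] for the Brownian sheet, which were recently extended to all dimensions [8]. Its counterpart for differentially private counting is proved in [9]; see also [10]. Those results hold up to constant factors, and they do not treat the dependence on the load range or on a rate limit.

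Several ideas are borrowed. Lemma 3 and the policy of Section IV build on the tree mechanisms of [11], [12], and that policy also uses thresholding in the spirit of [13]. Accumulating the range of the noise over scales, using non-adjacent blocks, appears in [9]. Here it is turned into an inequality that loses only a factor of two in the horizon.

Section II fixes the model. Sections III and IV treat policies without and with access to the load. Section V adds rate limits, Section VI evaluates the bounds, and Section VII concludes.

## II. Problem Formulation

The load $s\in\mathcal S:=\bar{\mathcal S}^T$ has entries in a compact interval $\bar{\mathcal S}$ of length $D>0$. The battery supplies $b\in\mathbb R^T$, and the meter reports $x=s-b$. Write $Y_k(b):=b_1+\dots+b_k$, with $Y_0:=0$. For an initial charge $c_0$, feasibility means $0\le c_0-Y_k(b)\le c$ for $1\le k\le T$.

Adding a constant to $b_1$ changes no Fisher information. Without rate limits we may therefore take $c_0=c/2$, so that the feasible set is
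$$\mathcal B=\mathcal B_T(c):=\{b:\ |Y_k(b)|\le c/2,\ 1\le k\le T\}.$$

*Assumption 1 (as in [1]):* A policy $\gamma(b|s)$ is a probability density in $b$. It is twice continuously differentiable on $\mathcal B\times\mathcal S$ and vanishes on $\partial\mathcal B$ and outside $\mathcal B$.

The reading has density $f(x|s)=\gamma(s-x|s)$ and Fisher information matrix
$$\mathcal I(s)=\int_{f>0}\frac{\nabla_sf\,\nabla_sf^\top}{f}\,dx.$$
By the Cramér–Rao bound, an unbiased estimator of $s_k$ has variance at least $1/\mathcal I_{kk}(s)$, even if it knows every other entry of $s$ [2]. We study the trace of $\mathcal I$, and not the trace of its inverse.

### A. Consumption Is Not Measured

*Problem 1:* Find $\mathcal J_0:=\inf\operatorname{Tr}\mathcal I$ over policies that do not depend on $s$.

This is Problem 2 of [1].

### B. Consumption Is Measured

A policy is *causal* if the law of $(b_1,\dots,b_k)$ depends on $s$ only through $s_1,\dots,s_k$, for every $k$.

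*Assumption 2:* The weight is $p(s)=\prod_kp_1(s_k)$, where $p_1$ is a probability density. The function $\sqrt{p_1}$ is Lipschitz on $\mathbb R$ and vanishes outside $\bar{\mathcal S}$, and $4\int((\sqrt{p_1})')^2\le K/D^2$.

*Problem 2:* Find, over all policies,
$$\mathcal J_1:=\inf_\gamma\sup_{s\in\mathcal S}\operatorname{Tr}\mathcal I(s),\qquad \mathcal J_2:=\inf_\gamma\int_{\mathcal S}\operatorname{Tr}\mathcal I(s)\,p(s)\,ds.$$

The value $\mathcal J_2$ is that of Problem 4 of [1].

## III. Least Information when Consumption Is Not Measured

*Theorem 1:* There is a universal constant $\alpha$ with $1/6<\alpha^3<8/\pi^2$ such that, for all $T\ge1$ and $c>0$,
$$(\alpha\ln T)^3\le \frac{c^2\mathcal J_0}{T}\le(\alpha\ln T+9)^3.$$
Moreover, some smooth load-independent policy, supported in the interior of $\mathcal B$, satisfies $c^2\mathcal I_{kk}\le(\alpha\ln T+9)^3$ for every $k$.

The proof is completed in Subsection III-C. Call a density $f$ on a Euclidean space *regular* if $\sqrt f\in H^1$, and put $I_f(v):=4\int(\partial_v\sqrt f)^2$. We also index $I$ by a random vector with density $f$. Three standard facts are used.

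- Information adds over independent blocks of coordinates.
- If $Z$ is regular and $A$ is linear and onto, then $AZ$ is regular and $I_{AZ}(Av)\le I_Z(v)$. This is the data processing inequality [14].
- On $[-w/2,w/2]$, the least information is $4\pi^2/w^2$. It is attained by $\varphi_w^2$, where $\varphi_w(t):=\sqrt{2/w}\cos(\pi t/w)\mathbb 1_{|t|\le w/2}$.

Taking infima over regular densities supported on $\mathcal B_T(1)$, define
$$h(T)^3:=\inf_f\frac1T\sum_kI_f(e_k),\qquad \bar h(T)^3:=\inf_f\max_kI_f(e_k).$$

A load-independent policy with finite information is regular. Conversely, contract a regular density by $1-\epsilon$ and convolve it with a narrow smooth regular kernel. The result is a smooth policy supported in the interior, and each $I_f(v)$ grows by at most $(1-\epsilon)^{-2}$. By scaling, $\mathcal J_0=Th(T)^3/c^2$. This is four times the first Dirichlet eigenvalue $\lambda_1(\mathcal B)$.

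### A. The Greedy Policy

*Proposition 1:* The greedy density $\prod_k\varphi_c(Y_k(b))^2$ has $\operatorname{Tr}\mathcal I=2\pi^2T(T+1)/c^2$. It is not optimal for any $T\ge2$.

*Proof:* We have $\partial/\partial b_k=\sum_{j\ge k}\partial/\partial Y_j$, and the $Y_j$ are independent. Hence $\mathcal I_{kk}=4\pi^2(T-k+1)/c^2$. For $u=\prod_k\varphi_c(Y_k)$ and $t_i=\tan(\pi Y_i/c)$,
$$\frac{\Delta_bu}{u}=\frac{\pi^2}{c^2}\Big(\sum_{i\ne j}\min(i,j)\,t_it_j-\sum_ii\Big).$$
This is not constant when $T\ge2$, whereas a minimizer must be an eigenfunction. ∎

The mixed terms $t_it_j$ are the ones omitted in [1, Remark 4].

### B. Inequalities across Scales

We compare the capacity constraint with a penalty on the range of the state of charge. For $T\ge2$, let
$$\mathcal V_T:=\{v\in\mathbb R^T:Y_T(v)=0\},\qquad \omega(b):=\max_{0\le k\le T}Y_k(b)-\min_{0\le k\le T}Y_k(b).$$
The space $\mathcal V_T$ carries the Euclidean structure of $\mathbb R^T$. Cyclic shifts of the coordinates are isometries of $\mathcal V_T$ that preserve $\omega$. Define
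$$3\sigma(T):=\inf_{\|u\|_2=1}\int_{\mathcal V_T}\Big(\frac4T|\nabla u|^2+2\omega u^2\Big).\tag{1}$$
Optimizing over dilations gives
$$\sigma(T)^3=\inf_f\ \frac{\operatorname{Tr}I_f}{T}\,(\mathbb E_f\,\omega)^2,\tag{2}$$
where $f$ ranges over regular densities on $\mathcal V_T$ and $\operatorname{Tr}I_f=4\int|\nabla\sqrt f|^2$.

The first lemma is essentially due to Brascamp and Lieb [15].

*Lemma 1:* Let $W(z,t)$ be finite and jointly convex, with $W(z,t)\to\infty$ as $|z|\to\infty$ for each $t$. For $a>0$, the lowest eigenvalue $\Lambda(t)$ of $H_t=-a\Delta_z+W(\cdot,t)$ is convex in $t$.

*Proof:* The lowest eigenvalue is simple and has a positive eigenfunction [16, Section XIII.12]. For a Gaussian function $g$, it follows that
$$\Lambda(t)=-\lim_{\tau\to\infty}\tau^{-1}\ln\langle g,e^{-\tau H_t}g\rangle.$$
By Trotter's formula, the inner product is a limit of integrals whose integrands are jointly log-concave in $t$ and the integration variables. Prékopa's theorem states that such integrals are log-concave in $t$. Convexity passes to both limits. ∎

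*Lemma 2:* Let $m\ge2$, and let $u\in H^1(\mathcal V_m)$ have $\|u\|_2=1$.

(a) For every $\tau\in\mathbb R$,
$$\int\Big(\frac4m|\nabla u|^2+2\omega(v+\tau\mathbb 1)u^2\Big)dv\ge3\sigma(m).$$

(b) For reals $a_i^-\le a_i^+$, $1\le i\le m$, put $W(v):=\max_i(Y_i(v)+a_i^+)-\min_i(Y_i(v)+a_i^-)$. Then
$$\int\Big(\frac4m|\nabla u|^2+2Wu^2\Big)\ge3\sigma(m)+\frac2m\sum_i(a_i^+-a_i^-).$$

*Proof:* In (a), the lowest eigenvalue is convex in $\tau$ by Lemma 1. It is even in $\tau$ because $\omega$ is even. It is therefore smallest at $\tau=0$.

In (b), a translation of $v$ adds arbitrary numbers to the $Y_i(v)$, up to a common constant that cancels in $W$. We may thus assume $a_i^\pm=\pm R_i$. Then $W$ is jointly convex in $(v,R)$ and invariant under simultaneous cyclic shifts of $v$ and $R$. The lowest eigenvalue is therefore convex and cyclically invariant in $R$. It does not increase when every $R_i$ is replaced by the mean $\bar R$, and after that replacement $W=\omega+2\bar R$. ∎

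*Lemma 3:* For all $m,n\ge1$, we have $h(mn)\le h(m)+h(n)$ and $\bar h(mn)\le\bar h(m)+\bar h(n)$. Also, $\bar h$ is nondecreasing.

*Proof:* Let $c_1+c_2=1$. Take independent regular vectors $U\in\mathcal B_m(c_1)$ and $V^1,\dots,V^m\in\mathcal B_n(c_2)$, with the $V^i$ identically distributed. Define $b\in\mathcal B_{mn}(1)$ by
$$Y_{(i-1)n+j}(b)=Y_{i-1}(U)+Y_j(V^i),\qquad 1\le i\le m,\ 1\le j\le n.$$
This linear map is onto. Increasing both $U_i$ and $V^i_j$ by one adds $e_{(i-1)n+j}$ to $b$. Hence
$$I_b(e_{(i-1)n+j})\le I_U(e_i)+I_{V^1}(e_j).$$
Averaging gives $h(mn)^3\le h(m)^3/c_1^2+h(n)^3/c_2^2$. Now choose $c_1=h(m)/(h(m)+h(n))$. Taking maxima instead of averages gives the claim for $\bar h$. Monotonicity follows by deleting the last coordinate. ∎

The next lemma supplies an inequality in the opposite direction.

*Lemma 4:* For all $m,n\ge2$, we have $\sigma(2mn)\ge\sigma(m)+\sigma(n)$.

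*Proof:* Put $T=2mn$ and split the coordinates into $2m$ consecutive blocks of length $n$. Let $\omega_i(b)$ be the range of $Y_k(b)$ over $(i-1)n\le k\le in$. We use three kinds of subspaces of $\mathcal V_T$:

- the vectors supported on block $i$, with orthogonal projection $P_i$;
- the block-constant vectors supported on the odd blocks, with projection $\Pi_{\rm o}$;
- the block-constant vectors supported on the even blocks, with projection $\Pi_{\rm e}$.

These subspaces are mutually orthogonal. Fix $u\in C_c^\infty(\mathcal V_T)$ with $\|u\|_2=1$.

Apply Lemma 2(a) on each translate of the range of $P_i$ and integrate. This gives
$$\int\Big(\frac4n|P_i\nabla u|^2+2\omega_iu^2\Big)\ge3\sigma(n).\tag{3}$$

For $z\in\mathcal V_m$, let $Mz$ equal $z_i/n$ on block $2i-1$ and zero on the even blocks. Adding $Mz$ to $b$ raises $Y_k(b)$ by exactly $Y_i(z)$ for all $(2i-1)n\le k\le2in$. Let $a_i^+$ and $a_i^-$ be the maximum and minimum of $Y_k(b)$ over those times. Then $\omega(b+Mz)\ge W(z)$ in the notation of Lemma 2(b). The difference $a_i^+-a_i^-=\omega_{2i}(b)$ is unchanged by adding $Mz$.

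Since $\sqrt nM$ is an isometry, $|\nabla_zu(b+Mz)|^2=|\Pi_{\rm o}\nabla u|^2/n$. Apply Lemma 2(b) on each translate of the range of $M$ and integrate:
$$\int\Big(\frac4{mn}|\Pi_{\rm o}\nabla u|^2+2\omega u^2\Big)\ge3\sigma(m)+\frac2m\sum_{i\text{ even}}\int\omega_iu^2.\tag{4}$$
A cyclic shift by $n$ gives the same inequality with $\Pi_{\rm e}$ and odd $i$.

Add one half of each version of (4) to the average of (3) over the $2m$ blocks. The terms containing $\omega_i$ cancel, and every gradient term has coefficient $4/T$. By orthogonality,
$$\int\Big(\frac4T|\nabla u|^2+2\omega u^2\Big)\ge3\sigma(m)+3\sigma(n).\qquad∎$$

*Lemma 5:* For $T\ge2$, we have $\sigma(T)\le h(T)\le\bar h(T)\le\sigma(T)+8.3$.

*Proof:* On $\mathcal B_T(c)$ we have $\omega\le c$. Applying Lemma 2(a) on the hyperplanes parallel to $\mathcal V_T$ gives $h(T)^3/c^2+2c\ge3\sigma(T)$. The choice $c=h(T)$ proves the first inequality. The second is immediate.

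For the third, let $\psi$ be the positive minimizer in (1). It is cyclically invariant by uniqueness. Put $\varphi:=\varphi_3$ and localize as in the IMS formula [17], setting $\psi_a:=\psi\,\varphi(\omega-a)$ for $a\in\mathbb R$.

Almost everywhere, $\nabla\omega$ is, up to sign, the projection onto $\mathcal V_T$ of the indicator of an interval. Hence $|\nabla\omega|^2\le T/4$. Using $\int\varphi\varphi'=0$ and $\int\varphi'^2=\pi^2/9$, we obtain $\int\|\psi_a\|_2^2\,da=1$ and
$$\int\Big[\frac4T\|\nabla\psi_a\|_2^2+2\big(a+\tfrac32\big)\|\psi_a\|_2^2\Big]da\le3\sigma(T)+\frac{\pi^2}9+3.$$
So for some $a$, the function $u:=\psi_a/\|\psi_a\|_2$ is supported on $\{\omega\le\rho\}$, where $\rho=a+3/2$, and
$$F+2\rho\le3\sigma(T)+\frac{\pi^2}9+3,\qquad F:=\frac4T\|\nabla u\|_2^2.$$
Put $\tilde e_k:=e_k-\mathbb 1/T$. Since $u$ is cyclically invariant and $\sum_k(\partial_{\tilde e_k}u)^2=|\nabla u|^2$, we have $I_{u^2}(\tilde e_k)=F$ for every $k$.

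Let $\operatorname{mid}(v)$ be the midpoint of the largest and smallest partial sums of $v$. Draw $(v,\zeta,\eta)$ from the density $u(v)^2\varphi(\zeta+\operatorname{mid}(v))^2\varphi(\eta)^2$, and set
$$b:=v+\zeta e_1+\eta\mathbb 1/T.$$
Then $|Y_k(b)|\le\rho/2+3$, so $b\in\mathcal B_T(c')$ with $c':=\rho+6$.

The direction $(\tilde e_k,0,1)$ is mapped to $e_k$. In this direction, the derivative of the root density is a sum of three terms, which are orthogonal because $\int\varphi\varphi'=0$. Also $|\partial_{\tilde e_k}\operatorname{mid}|\le1$, since the partial sums of $\tilde e_k$ lie in $[-1,1]$. Data processing yields $I_b(e_k)\le G:=F+8\pi^2/9$. By scaling and the arithmetic–geometric mean inequality,
$$\bar h(T)\le(Gc'^2)^{1/3}\le\frac{G+2c'}3\le\sigma(T)+\frac{\pi^2+15}3<\sigma(T)+8.3.\qquad∎$$

### C. The Constant and the Proof of Theorem 1

*Proof of Theorem 1:* By Lemma 3, $\bar h(T)\le\lceil\ln T/\ln m\rceil\,\bar h(m)$ for $m,T\ge2$. Hence $\bar h(T)/\ln T$ converges to
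$$\alpha:=\inf_{m\ge2}\frac{\bar h(m)}{\ln m}.$$
By Lemma 5, $h(T)/\ln T$ and $\sigma(T)/\ln T$ have the same limit.

For $T\ge2$, Lemmas 3 and 4 give $h(T^j)\le jh(T)$ and $\sigma((2T)^j/2)\ge j\sigma(T)$. Dividing by $j$ and letting $j\to\infty$,
$$h(T)\ge\alpha\ln T,\qquad\sigma(T)\le\alpha\ln(2T).\tag{5}$$
Once we know that $\alpha<1$, Lemma 5 gives $\bar h(T)\le\alpha\ln T+\ln2+8.3<\alpha\ln T+9$. This inequality is strict, so the smoothing described above provides the required policy. For $T=1$, we have $\bar h(1)^3=4\pi^2<9^3$. It remains to bound $\alpha$.

*Upper bound on $\alpha$.* We use a Gaussian trial density, a periodic version of the square-root factorization in [18]. The cyclic difference operator $E$ on $\mathcal V_T$ is normal, with singular values $2\sin(\pi j/T)$ for $1\le j<T$. Let $y$ be centered Gaussian on $\mathcal V_T$ with covariance $(E^\top E)^{-1/2}$, and put $v=Ey$.

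Then $v$ has covariance $(E^\top E)^{1/2}$, and $\omega(v)=\max y-\min y$. With $n=\ln T$, both $\operatorname{Tr}I_v/T$ and the variance of each $y_k$ equal
$$A:=\frac1T\sum_{j=1}^{T-1}\frac1{2\sin(\pi j/T)}=\frac n\pi+O(1).$$
For standard normal variables $g_1,\dots,g_T$ with any dependence, and for $t>0$,
$$\mathbb E\max_kg_k\le t+T\,\mathbb E(g_1-t)_+\le t+Te^{-t^2/2}/t^2.$$
The choice $t^2=2n-\ln n$ gives $(\mathbb E\,\omega)^2\le4A(2n-\ln n+O(1))$. By (2),
$$\sigma(T)^3\le\frac8{\pi^2}\Big(n^3-\frac12n^2\ln n+O(n^2)\Big).$$
On the other hand, (5) and Lemma 5 give $\sigma(T)^3\ge\alpha^3n^3-O(n^2)$. The negative term $n^2\ln n$ forces $\alpha^3<8/\pi^2$.

*Lower bound on $\alpha$.* Put $d=m-1$. In the coordinates $Y_1,\dots,Y_d$, the set $\{\omega\le1\}\subset\mathcal V_m$ splits into $m$ pieces of unit volume, according to which partial sum is smallest. Its Euclidean volume is therefore $m^{3/2}$, and $\int_{\mathcal V_m}e^{-\omega/t}=d!\,m^{3/2}t^d$.

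By Gibbs' inequality with $t=\mathbb E_f\omega/d$, a density $f$ has differential entropy
$$S\le\ln(d!\,m^{3/2})+d\ln(e\,\mathbb E_f\omega/d).$$
Stam's inequality [19] states that $\operatorname{Tr}I_f\ge2\pi e\,d\,e^{-2S/d}$. Thus (2) gives
$$\sigma(m)^3\ge\frac{2\pi d^3}{e\,m}\,(d!\,m^{3/2})^{-2/d}.$$
For $m=10$, the right side exceeds $4.54$, while $\ln^320<26.9$. By (5), $\alpha^3>4.54/26.9>1/6$. ∎

*Remark 1:* The eigenvalue at any single horizon $T\ge2$ determines $\alpha$ to within $9/\ln T$.

## IV. Least Information when Consumption Is Measured

For $\theta\in\{1,2\}$, define
$$N_\theta:=T\min\{1,D/c\}^\theta,\qquad L_\theta:=\min\{T,\ N_\theta(\ln N_\theta)^\theta\}.$$

*Theorem 2:* Let $\theta\in\{1,2\}$ and $N_\theta\ge3$. If $\theta=2$, let Assumption 2 hold. Then
$$\Big|\Big(\frac{c^2\mathcal J_\theta}T\Big)^{1/3}-\alpha\ln L_\theta\Big|\le C.$$
The constant $C$ is universal for $\theta=1$ and depends only on $K$ for $\theta=2$. The same estimate holds when the infimum is restricted to causal policies.

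Both halves of the proof group time into blocks. For an integer $1\le\ell\le T$, put
$$m:=\lfloor T/\ell\rfloor,\qquad\delta:=D\ell^{1/\theta}.$$
Here $\delta$ is the scale on which the total load of one block fluctuates. Throughout this section, $\Phi:=c^2\mathcal J_\theta/T$.

### A. A Lower Bound for Every Policy

The following identity underlies the van Trees inequality [20].

*Lemma 6:* Let $s(t)=s^0+Mt$ be an affine map. Let $q$ be a density such that $\sqrt q$ is Lipschitz and has compact support on which $s(t)\in\mathcal S$. Suppose that $\int\operatorname{Tr}\mathcal I(s(t))q(t)\,dt<\infty$, and put $u(t,x):=\sqrt{q(t)f(x|s(t))}$. Then $u(\cdot,x)\in H^1$ for almost every $x$. For every direction $v$ in the $t$-space,
$$4\iint(\partial_vu)^2\,dt\,dx=I_q(v)+\int(Mv)^\top\mathcal I(s(t))(Mv)\,q(t)\,dt.$$

*Proof:* By Assumption 1, $u^2$ is Lipschitz with compact support. On $\{u>0\}$,
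$$\frac{(\partial_vu^2)^2}{u^2}=f\,\frac{(\partial_vq)^2}q+q\,\frac{(\partial_vf)^2}f+2\,\partial_vq\,\partial_vf.$$
The last term vanishes almost everywhere outside $\{u>0\}$. It integrates to zero because $\int f\,dx=1$. The other two terms give the right side of the claim. Since that side is finite, approximating $u$ by $\sqrt{u^2+\epsilon}-\sqrt\epsilon$ proves the $H^1$ assertion. ∎

For $1\le i\le m$, let $w_i$ equal $1/\ell$ on the $i$th block of length $\ell$ and zero elsewhere. The vectors $\sqrt\ell\,w_i$ are orthonormal, so
$$\operatorname{Tr}\mathcal I(s)\ge\ell\sum_iw_i^\top\mathcal I(s)w_i.\tag{6}$$

Fix $z\in\mathbb R^T$, and suppose that $u\in H^1(\mathbb R^m)$ vanishes unless $z+\sum_it_iw_i\in\mathcal B$. The constraints at times $\ell,2\ell,\dots,m\ell$ confine $t$ to a translate of $\mathcal B_m(c)$. Theorem 1 then gives
$$4\int|\nabla u|^2\ge\frac{m(\alpha\ln m)^3}{c^2}\int u^2.\tag{7}$$

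*Proposition 2:* Put $K'=4\pi^2$ if $\theta=1$ and $K'=K$ if $\theta=2$. For every $1\le\ell\le T$,
$$\Phi\ge\frac{\ell m}T\Big((\alpha\ln m)^3-\frac{K'c^2}{\delta^2}\Big).\tag{8}$$

*Proof:* Fix a policy of finite cost.

For $\theta=1$, let $s(t)=s^0+\sum_it_iw_i$, where $s^0$ is the center of $\mathcal S$, and let $q(t)=\prod_i\varphi_{\ell D}(t_i)^2$. Then $I_q(e_i)=4\pi^2/\delta^2$. Apply (7) to $u(\cdot,x)$ and integrate over $x$. Lemma 6 gives
$$\int\sum_iw_i^\top\mathcal I(s(t))w_i\,q(t)\,dt\ge m\Big(\frac{(\alpha\ln m)^3}{c^2}-\frac{K'}{\delta^2}\Big).$$
Now use (6), and bound the average by the supremum over $s$.

For $\theta=2$, take $s(t)=t$ and $q=p$. Independence gives $I_p(w_i)\le K/(\ell D^2)=K/\delta^2$. Apply (7) to $u(\cdot,x)$ on each translate of the span of the $w_i$. Integrate over the translates and over $x$, and use Lemma 6 with $v=w_i$. This gives the same inequality, and (6) again finishes the proof. ∎

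### B. A Causal Policy

The policy uses the noise of Theorem 1 only on the totals of whole blocks. Within a block, the battery absorbs the fluctuations of the load unless they are unusually large.

*Proposition 3:* Let $\ell=2^\nu\le T$ and $136\delta\le c$. There is a causal policy whose cost, multiplied by $c^2/T$, is at most
$$\frac{(\alpha\ln m+9)^3}{(1-68\delta/c)^2}+\frac{C_0c^2}{\delta^2},\tag{9}$$
where $C_0$ is universal.

*Proof:* Let the *level* $j(k)$ of time $k$ be the largest $j\le\nu$ such that $2^j$ divides $k$. Put $A_k:=\{k-2^{j(k)}+1,\dots,k\}$. Intervals $A_k$ of equal level are disjoint. The map $b\mapsto(\sum_{i\in A_k}b_i)_k$ is lower triangular with unit diagonal.

The construction uses the following ingredients:

- a vector $U\in\mathcal B_m(c-68\delta)$ with the smooth density of Theorem 1;
- variables $\xi_k$, independent of each other and of $U$, with a fixed smooth density that is compactly supported in $(-1,1)$ and has finite information $I_0$;
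- a smooth function $\chi$ with $\chi(t)=t$ on $[-1,1]$, $0\le\chi'\le1$, and $|\chi|\le2$;
- thresholds $\delta_j:=2^{-(\nu-j)/8}\delta$ for $0\le j<\nu$.

Let $\mu$ be any point of $\bar{\mathcal S}$ if $\theta=1$, and the mean of $p_1$ if $\theta=2$. Put $a_k:=\sum_{i\in A_k}(s_i-\mu)$. At time $k$, choose $b_k$ so that
$$\sum_{i\in A_k}b_i=\begin{cases}U_{k/\ell},&j(k)=\nu,\\ \delta_j\big(\chi(a_k/\delta_j)+\xi_k\big),&j=j(k)<\nu.\end{cases}$$
This rule is causal, and its density is smooth in $(b,s)$.

By the binary expansion of $k$, the sum $Y_k(b)$ equals $Y_{\lfloor k/\ell\rfloor}(U)$ plus at most one term from each level below $\nu$. These terms total at most $3\delta/(2^{1/8}-1)<34\delta$ in absolute value. Hence $b$ lies in the interior of $\mathcal B$ for every load, and Assumption 1 holds.

The reading $x$ is equivalent to the vector of sums $\sum_{i\in A_k}x_i$. At level $\nu$, such a sum is the total load of a block minus $U_{k/\ell}$. At level $j<\nu$, it is
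$$2^j\mu+a_k-\delta_j\chi(a_k/\delta_j)-\delta_j\xi_k.$$
Its location has derivative in $[0,1]$ with respect to $a_k$, and that derivative is zero when $|a_k|\le\delta_j$. By independence of the noises,
$$\mathcal I_{ii}(s)\le\frac{(\alpha\ln m+9)^3}{(c-68\delta)^2}+I_0\sum_{k:\ i\in A_k,\ j(k)<\nu}\frac{\mathbb 1\{|a_k|>\delta_{j(k)}\}}{\delta_{j(k)}^2}.$$
The last sum has at most one term per level.

If $\theta=1$, then $|a_k|\le2^jD=2^{j-\nu}\delta\le\delta_j$, so the sum vanishes for every $s$.

If $\theta=2$, then $a_k$ has mean zero under $p$ and variance at most $2^jD^2=2^{j-\nu}\delta^2$. By Chebyshev's inequality, the $p$-average of the sum is at most
$$\sum_{j<\nu}\frac{2^{j-\nu}\delta^2}{\delta_j^4}=\frac1{\delta^2}\sum_{j<\nu}2^{-(\nu-j)/2}<\frac3{\delta^2}.$$
Thus (9) holds with $C_0=3I_0$. ∎

### C. Choosing the Block Length

*Proof of Theorem 2:* Write $N=N_\theta$, $L=L_\theta$, $n=\ln N>1$, and $\ell_*=T/(Nn^\theta)$. Then $L=T/\max\{1,\ell_*\}$ and $n\le\ln L\le3n$. Moreover,
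$$\delta\ge\frac cn\Big(\frac\ell{\ell_*}\Big)^{1/\theta},\tag{10}$$
with equality if $D\le c$.

For the lower bound, take $\ell=\lceil\ell_*\rceil\le T$. Then $\delta\ge c/n$, $m\ge\lfloor L/2\rfloor$, and $\ell m/T\ge1-2/L$. Inequality (8), together with $\Phi\ge0$, gives
$$\Phi\ge(\alpha\ln L)^3-O(\ln^2L).$$

For the upper bound, suppose first that $\ell_*<136^2$. Then $T=O(L)$, and we use the load-independent policy of Theorem 1, which is causal.

Otherwise $D<c$. Take the power of two $\ell$ with $\ell_*/2<136^2\ell\le\ell_*$. By (10), $\delta$ is within a universal factor of $c/n$, and $\delta\le c/(136n)$. Also $m=O(L)$, so (9) applies with these values. In both cases, a causal policy achieves
$$\Phi\le(\alpha\ln L)^3+O(\ln^2L).$$

Finally, $|\Phi^{1/3}-y|\le|\Phi-y^3|/y^2$ for $y=\alpha\ln L>0$. ∎

*Remark 2:* If $D/c$ is fixed and $T$ is large, then $L_\theta=T$, so measuring the load affects only the bounded term. If $D/c$ is small enough relative to $T$, measuring the load changes the leading term; see Section VI. The conclusion of [1, Section IV] that measurements are useless therefore fails in general.

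## V. Extension to Rate Limits

Assume now that $c_0=c/2$ and that $|b_k|\le r$ for all $k$. The feasible set becomes $\mathcal B\cap\mathcal C$, where $\mathcal C:=[-r,r]^T$. Let $\mathcal J_{\rm rate}$ be the value of Problem 1 on this set. As in Section III, $\mathcal J_{\rm rate}=4\lambda_1(\mathcal B\cap\mathcal C)$.

*Theorem 3:* Define $N_2$ and $L_2$ with $D=2r$, and suppose that $N_2\ge3$. Then
$$\frac{\mathcal J_{\rm rate}}T=\frac{\pi^2}{r^2}+\frac{(\alpha\ln L_2+O(1))^3}{c^2},$$
where the $O(1)$ term is bounded by a universal constant.

*Proof:* Put $\Phi:=c^2(\mathcal J_{\rm rate}/T-\pi^2/r^2)$. The scalar bound in each coordinate shows that $\Phi\ge0$.

*Lower bound.* Let $u$ be smooth and compactly supported in the interior of $\mathcal B\cap\mathcal C$, with $\|u\|_2=1$. Use the blocks of Section IV, and let $P_i$ project onto the zero-sum vectors supported on block $i$. Then
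$$|\nabla u|^2=\ell\sum_i(\partial_{w_i}u)^2+\sum_i|P_i\nabla u|^2+\sum_{k>m\ell}(\partial_ku)^2.\tag{11}$$

Put $\beta=\pi/(2r)$ and $a=1-1/\ell$. Let $F$ be the vector field with entries $a\beta\tan(\beta b_k)$ on block $i$ and zero elsewhere. Summing over that block,
$$\operatorname{div}(P_iF)=a^2\beta^2\sum_k\sec^2(\beta b_k),\qquad|P_iF|^2\le a^2\beta^2\sum_k\tan^2(\beta b_k).$$
Expanding $\int|P_i\nabla u+uP_iF|^2\ge0$ and integrating by parts gives
$$4\int|P_i\nabla u|^2\ge4a^2\beta^2\ell\ge(\ell-2)\frac{\pi^2}{r^2}.$$
Bound the first sum in (11) by (7), and the last by the scalar bound. The result is
$$4\int|\nabla u|^2\ge\frac{\ell m(\alpha\ln m)^3}{c^2}+(T-2m)\frac{\pi^2}{r^2}.$$
This is (8) with $\theta=2$, $D=2r$, and $K'=8\pi^2$. The choice of $\ell$ in Subsection IV-C gives $\Phi^{1/3}\ge\alpha\ln L_2-O(1)$.

*Upper bound.* We convert a load-dependent policy without rate limits into a bound for the present problem. The argument extends Lieb's averaging over translates [21].

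The Brunn–Minkowski inequality for eigenvalues [15] states that, for convex bodies,
$$\lambda_1\big(\tfrac12(\mathcal K_0+\mathcal K_1)\big)\le\tfrac12\big(\lambda_1(\mathcal K_0)+\lambda_1(\mathcal K_1)\big).$$
Let $\mathcal K=(z+\mathcal B)\cap\mathcal C$ have nonempty interior. Since $\mathcal B$ and $\mathcal C$ are symmetric and convex, $\tfrac12(\mathcal K-\mathcal K)\subset\mathcal B\cap\mathcal C$. Hence
$$\lambda_1(\mathcal B\cap\mathcal C)\le\lambda_1\big((z+\mathcal B)\cap\mathcal C\big).\tag{12}$$

Consider Problem 2 with $\bar{\mathcal S}=[0,2r]$ and $p_1(t)=\varphi_{2r}(t-r)^2$. Assumption 2 holds with $K=4\pi^2$, and $\operatorname{Tr}I_p=T\pi^2/r^2$. For any policy of finite cost, the function $u(s,x)=\sqrt{p(s)f(x|s)}$ is supported, as a function of $s$, on $(x+\mathcal B)\cap\mathcal S$. This set is a translate of one appearing in (12). Lemma 6 therefore gives
$$\mathcal J_{\rm rate}\le4\iint|\nabla_su|^2\,ds\,dx=\frac{T\pi^2}{r^2}+\int\operatorname{Tr}\mathcal I(s)\,p(s)\,ds.$$
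Taking the infimum over policies gives $\Phi\le c^2\mathcal J_2/T$, and Theorem 2 completes the proof. ∎

## VI. Numerical Example

The table evaluates Proposition 1 and Theorem 1 for one day of load-independent operation. The entries are values of $c^2\operatorname{Tr}\mathcal I/T$.

| Sampling interval | $T$ | Greedy policy | Proved range of the optimum |
|---|---|---|---|
| One minute | 1,440 | about 28,400 | 64 to 4,000 |
| One second | 86,400 | about 1,700,000 | 244 to 7,600 |

At these horizons, the ranges are wide because of the additive constant and the uncertainty in $\alpha$. Even so, at one-second sampling the greedy policy exceeds the optimum by a factor of more than 200.

To illustrate Theorem 2, let $T\to\infty$ with $c/D=T^{1/3}$ and $K$ fixed. Then $N_1=T^{2/3}$ and $N_2=T^{1/3}$, so
$$\frac{\mathcal J_1}{\mathcal J_0}\to\frac8{27},\qquad\frac{\mathcal J_2}{\mathcal J_0}\to\frac1{27}.$$
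Causal policies achieve both limits.

## VII. Conclusions and Future Work

One constant governs the least Fisher information of a battery in all four settings considered. The load range and the rate limit enter through an effective horizon, and a rate limit also contributes the explicit term $\pi^2/r^2$ per step. In each setting, the horizon-dependent part is determined up to an additive constant in its cube root.

Three questions remain open. The first is the exact value of $\alpha$. The second is the lower bound of Theorem 2 for weights outside Assumption 2, including the uniform weight. The third is the optimum for a policy that both measures the load and obeys a rate limit.
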